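\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\dem}{\operatorname{dem}}
\newcommand{\F}{\mathcal{F}}

\title{Routing Unsplittable Flows with Congestion $7/4$\\ in Three-Stage Clos Networks of Every Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the offline routing of unsplittable flows in a three-stage Clos network with unit capacities, $N$ middle switches, and $N$ servers per top-of-rack switch, where each server sends or receives at most one unit of demand. Ferreira, Atre, Sherry, Dinitz, and Sobrinho gave a polynomial-time algorithm with congestion at most $\frac95\min\{OPT,1\}$, and showed that the constant cannot be below $\frac32$. We improve the constant to $\frac74$. The algorithm is deterministic, and its guarantee holds for every network size and every set of flows in this model. Its new component routes a subset of the flows through a sequence of weighted stable matchings, one per middle switch.

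The same component gives smaller constants for traffic made of a few large flows and many small ones. If every top-of-rack switch has at most $N$ flows of demand above $d$, we obtain congestion at most $\frac32\min\{OPT,1\}+\frac{17}{8}d$. If it has at most $2N$ such flows, the bound holds with $3-\sqrt2<1.586$ in place of $\frac32$.
\end{abstract}

\section{Introduction}

A three-stage Clos network joins each of its input and output top-of-rack (ToR) switches to each of $N$ middle switches. If flows could be divided evenly among the middle switches, then any traffic that the servers can send and receive would fit in the network. An \emph{unsplittable} flow must use a single middle switch, and this can force some link above its capacity. The \emph{congestion} of a routing is the largest total demand on a link between a ToR switch and a middle switch.

The classical algorithm of Melen and Turner~\cite{MT} has congestion at most $2-1/N$. Ferreira, Atre, Sherry, Dinitz, and Sobrinho~\cite{FASDS} obtained a constant below $2$ for all $N$: their algorithm has congestion at most $9/5$ and is a $9/5$-approximation. They also constructed flows that require congestion $3/2$, and proved that approximation within a factor below $3/2$ is NP-hard. They expect $3/2$ to be the right answer. We consider two questions that their work leaves open.

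\begin{enumerate}[label=\textbf{(Q\arabic*)}]
\item \textbf{Can $9/5$ be improved with no further assumption on the network or the flows?}
\item \textbf{For which kinds of traffic can $3/2$ be approached in networks of every size?}
\end{enumerate}

The algorithm of~\cite{FASDS} routes the larger flows by edge coloring and inserts the others greedily. A greedy insertion is justified by counting the links that are too full at the two ends of a flow. That count must assume that all other flows got there first, at both ends. Stable matchings remove this assumption, because the two ends may rank the flows differently. A flow that comes late at one end can be made to come early at the other. This is the idea behind Galvin's theorem on list edge coloring~\cite{Galvin}, and we adapt it to flows with demands and to links that already carry traffic.

\section{Summary of Results}

All results concern the offline setting and the model of \S\ref{sec:setting}. We write $OPT$ for the minimum congestion. \medskip

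\textbf{Main Result -- Arbitrary Flows.} We answer Q1 affirmatively.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, for every Clos network $C_{N,R}$ and every set of flows with total demand at most $1$ per server, returns a routing with congestion at most $\frac74\min\{OPT,1\}$.
\end{theorem}

This improves both guarantees of the main theorem of~\cite{FASDS}. It is also better than the Melen--Turner bound for every $N\ge5$. For $N\le4$ that bound is already at most $7/4$.

The algorithm has three phases. The first routes flows by edge coloring, and \emph{closes} a ToR switch when it can take no more. Every link of a closed switch then has load above $3/4$. This is enough to insert most of the remaining flows greedily, which the third phase does. The exceptions are the flows with demand in $(1/4,1/3]$ that join a closed switch to an open one. The second phase divides these into two halves, gives one half priority at the closed switches and the other half priority at the open switches, and routes them by stable matchings. \medskip

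\textbf{Few Large Flows.} For Q2, we use many priority classes in place of two.

\begin{theorem}\label{thm:few}
Consider a Clos network $C_{N,R}$, a set of flows with total demand at most $1$ per server, and a number $d\ge0$. A routing with the following congestion can be found in deterministic polynomial time:
\begin{enumerate}[label=(\alph*)]
\item at most $\frac32\min\{OPT,1\}+\frac{17}{8}d$, if every ToR switch has at most $N$ flows of demand greater than $d$;
\item at most $(3-\sqrt2)\min\{OPT,1\}+\frac{17}{8}d$, if every ToR switch has at most $2N$ flows of demand greater than $d$.
\end{enumerate}
\end{theorem}

Part (a) applies when each server has at most one large flow and any number of small ones. Part (b) applies whenever no demand lies in $(d,1/3]$ and $d\le 1/3$. Neither part restricts how the traffic is distributed among pairs of switches.

\subsection{Roadmap}

\S\ref{sec:setting} fixes the model and recalls the Melen--Turner construction. \S\ref{sec:ranked} develops routing by stable matchings. Theorems~\ref{thm:main} and~\ref{thm:few} are proved in \S\ref{sec:main} and \S\ref{sec:few}. Related work and open questions follow in \S\ref{sec:related} and \S\ref{sec:discussion}. The only external result used in the proofs is K\H{o}nig's edge-coloring theorem.

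\section{Problem Setting}\label{sec:setting}

\subsection{Clos Networks and Congestion}

The network $C_{N,R}$ has $R$ input switches, $R$ output switches, and middle switches $M_1,\dots,M_N$. From now on, a \emph{switch} means an input or output switch unless it is called a middle switch. Each switch serves $N$ servers. Its \emph{links} are the $N$ unit-capacity links that join it to the middle switches, with link $m$ leading to $M_m$.

The input is a nonempty set $\F$ of flows. A flow $f$ goes from a server of an input switch to a server of an output switch, and has a positive rational demand $\dem(f)$. These two switches are the \emph{ends} of $f$. The flows of each server have total demand at most $1$. A \emph{routing} assigns each flow to a middle switch. The \emph{load} of a link is the total demand routed through it, and the congestion of the routing is the maximum load.

We call a set of flows \emph{packable} if the flows at each switch can be partitioned into $N$ \emph{bins}, each of total demand at most $1$. In a packable set, every demand is at most $1$ and every switch has total demand at most $N$. Moreover, by the pigeonhole principle,
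\begin{equation}\label{eq:count}
\text{if a switch has $kN+1$ flows of demand at least $\sigma$, then } \sigma\le\frac1{k+1}.
\end{equation}
If all demands in $\F$ are divided by a number $B\ge\min\{OPT,1\}$, the result is packable. For $B\ge1$, take the servers as bins. For $B\ge OPT$, take the links of an optimal routing.

\subsection{Balanced Partitions}

Fix a set of flows and a positive integer $K$. At each switch, list the demands as $a_1\ge a_2\ge\cdots$, with $a_i=0$ past the end of the list. The flows in positions $(j-1)K+1,\dots,jK$ form the $j$-th \emph{layer} of that switch.

\begin{lemma}[Melen and Turner~\cite{MT}]\label{lem:balanced}
The flows can be partitioned in polynomial time into $K$ classes so that the flows of each layer of each switch lie in distinct classes. At a given switch, every class then has total demand between $\sum_{j\ge1}a_{jK}$ and $\sum_{j\ge0}a_{jK+1}$, and the totals of two classes differ by at most $a_1$.
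\end{lemma}

\begin{proof}
Form a bipartite multigraph with a vertex for each layer of each switch and an edge for each flow. Its degrees are at most $K$, so it has a proper edge coloring with $K$ colors~\cite{Konig}, which can be found in polynomial time. Each color appears at most once in every layer and exactly once in every full layer. This gives the two bounds. They differ by at most $a_1$ because $a_{jK+1}\le a_{jK}$.
\end{proof}

We call such a partition \emph{balanced}. For $K=N$, assigning class $m$ to $M_m$ gives a \emph{balanced routing}.

\section{Routing by Stable Matchings}\label{sec:ranked}

Let $H$ be a set of flows, and suppose that each switch has a strict ranking of its flows in $H$. For $X\subseteq H$ and a flow $f\in H$ with end $z$, let $X_z(f)$ be the total demand of the flows of $X$ at $z$ that $z$ ranks strictly ahead of $f$.

\begin{lemma}\label{lem:stable}
Given a number $r_z$, possibly negative, for every switch $z$, one can find in polynomial time a set $S\subseteq H$ such that, for all $f\in H$,
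\[
f\in S \quad\Longleftrightarrow\quad S_z(f)\le r_z \text{ at both ends $z$ of $f$}.
\]
\end{lemma}

\begin{proof}
We use deferred acceptance~\cite{GS}. For $X\subseteq H$, let $I(X)$ consist of the flows $f\in X$ with $X_z(f)\le r_z$ at their input switch $z$. Define $O(X)$ in the same way using output switches. For every $f\in H$ with input switch $z$,
\begin{equation}\label{eq:witness}
X_z(f)>r_z \quad\Longrightarrow\quad I(X)_z(f)>r_z .
\end{equation}
This is clear if $I(X)$ contains all the flows of $X$ ahead of $f$ at $z$. Otherwise, let $g$ be the first of them that it omits. The flows of $X$ ahead of $g$ are all in $I(X)$, and their total demand exceeds $r_z$. The same implication holds for $O$ at output switches.

Start with $A^0=H$ and compute
\[
P^t=I(A^t),\qquad S^t=O(P^t),\qquad A^{t+1}=A^t\setminus(P^t\setminus S^t).
\]
Stop when $P^t=S^t$, and let $S$ be this set. Every earlier step deletes a flow, so there are at most $|H|+1$ steps. Deletions only reduce the demand ahead of a flow, and hence $S^t\subseteq P^{t+1}$.

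A flow of $S$ passes the tests that define the final $P^t$ and $S^t$. Since $S$ is contained in the final $A^t$ and $P^t$, that flow satisfies $S_z(f)\le r_z$ at both ends.

Now let $f\notin S$. If $f$ was never deleted, then it is in the final $A^t$ but not in $I(A^t)=S$, and \eqref{eq:witness} gives $S_z(f)>r_z$ at its input switch. If $f$ was deleted in step $t$, then $P^t_z(f)>r_z$ at its output switch $z$. By the output version of \eqref{eq:witness}, $S^t_z(f)>r_z$, and so $P^{t+1}_z(f)>r_z$. By induction, $S_z(f)>r_z$.
\end{proof}

\textbf{The procedure.} \textsc{RankedRouting} receives a partial routing with loads $\ell_z(m)$, a set $H$ of unrouted flows, the rankings, and a \emph{threshold} $\theta_z$ for each switch. For $m=1,\dots,N$ in turn, it applies Lemma~\ref{lem:stable} with $r_z=\theta_z-\ell_z(m)$ to the flows of $H$ that are still unrouted, and assigns the resulting set to $M_m$.

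Let $f\in H$ have end $z$. We say that link $m$ of $z$ \emph{blocks} $f$ if $\ell_z(m)$, plus the demand of the flows of $H$ that $z$ ranks ahead of $f$ and that were assigned to $M_m$, exceeds $\theta_z$. Let $b_z(f)$ be the number of links of $z$ that block $f$.

\begin{lemma}\label{lem:ranked}
\textsc{RankedRouting} has the following properties.
\begin{enumerate}[label=\textbf{(R\arabic*)}]
\item If a link of $z$ receives a flow of $H$, then its final load is at most $\theta_z$ plus the largest demand of a flow of $H$ at $z$.
\item If $f\in H$ has ends $u,v$ and $b_u(f)+b_v(f)<N$, then $f$ is routed.
\end{enumerate}
\end{lemma}

\begin{proof}
For R1, apply Lemma~\ref{lem:stable} to the lowest-ranked flow that the link receives. For R2, a flow that is never routed takes part in all $N$ rounds. By Lemma~\ref{lem:stable}, for each $m$ it is blocked by link $m$ of one of its ends.
\end{proof}

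\section{Arbitrary Flows: An Algorithm with Congestion $7/4$}\label{sec:main}

We describe the algorithm in \S\ref{sec:design}. In \S\ref{sec:analysis} we show that it routes every packable set with congestion at most $7/4$, and then obtain Theorem~\ref{thm:main} by scaling the demands.

\subsection{Designing the Algorithm}\label{sec:design}

\subsubsection{Phase 1}

Each switch keeps a list $a_1\ge a_2\ge\cdots$ of the demands it has accepted. Its \emph{peak} is $a_1+a_{N+1}+a_{2N+1}+\cdots$. At the start, all lists are empty and all switches are \emph{open}. The flows are examined in non-increasing order of demand, and a flow $f$ is treated as follows.
\begin{enumerate}[label=\textbf{(\arabic*)}]
\item For each open end $u$ of $f$: if appending $\dem(f)$ would raise the peak of $u$ above $7/4$, then declare $u$ \emph{closed} and record $\sigma_u=\dem(f)$.
\item If both ends are still open, \emph{accept} $f$ and append its demand to both lists. Otherwise \emph{reject} $f$.
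\end{enumerate}
The set $\F_1$ of accepted flows is then given a balanced routing.

The peak test follows the first phase of~\cite{FASDS}, with one difference that the analysis needs: a closed switch never accepts another flow, however small. Below, the words open and closed refer to the status at the end of Phase 1.

\subsubsection{Phase 2}

Let $\F_2$ be the set of rejected flows that have demand greater than $1/4$ and exactly one closed end. Take a balanced partition of $\F_2$ into two classes, \emph{red} and \emph{blue}. Run \textsc{RankedRouting} on $\F_2$ with the following rankings and thresholds, ordering flows of the same color arbitrarily.
\begin{itemize}
\item A closed switch $u$ ranks red flows ahead of blue flows, and has $\theta_u=7/4-\sigma_u$.
\item An open switch $v$ ranks blue flows ahead of red flows, and has $\theta_v=7/4-1/3=17/12$.
\end{itemize}

\subsubsection{Phase 3}

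The flows of $\F_3=\F\setminus(\F_1\cup\F_2)$ are routed one at a time, in any order. Each is assigned to a middle switch that minimizes the larger of the two current loads on its path.

\subsection{Analyzing the Algorithm}\label{sec:analysis}

\begin{theorem}\label{thm:packable}
If $\F$ is packable, then the algorithm routes every flow, with congestion at most $7/4$.
\end{theorem}

\textbf{Preliminaries to the proof of Theorem~\ref{thm:packable}.} Assume that $\F$ is packable. We first describe the state in which Phase 1 leaves the network.

\begin{lemma}\label{lem:phase1}
At the end of Phase 1, the following properties hold.
\begin{enumerate}[label=\textbf{(P\arabic*)}]
\item Every load is at most $7/4$, and the loads of two links of one switch differ by at most $1$.
\item If $u$ is closed, then $\sigma_u\le1/3$ and every link of $u$ has load greater than $3/4$.
\item If $u$ is closed and $\sigma_u>1/4$, then every link of $u$ carries exactly two flows. Their demands $p\ge y$ satisfy $p>3/4-\sigma_u$ and $\sigma_u\le y\le1/2$.
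\item Every rejected flow $f$ has a closed end $u$ with $\dem(f)\le\sigma_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
P1 follows from Lemma~\ref{lem:balanced}, and P4 from the order in which flows are examined.

\emph{Property P2.} Appending a demand changes the peak only if the length of the list is a multiple of $N$. So the list of $u$ is $a_1\ge\dots\ge a_{kN}$ for some $k\ge0$, and all its entries are at least $\sigma_u$. Counting also the flow that closed $u$, we get $\sigma_u\le1/(k+1)$ from \eqref{eq:count}. If $k\le1$, that flow would have raised the peak to at most $3/2$. Hence $k\ge2$ and $\sigma_u\le1/3$. The closing condition reads
\begin{equation}\label{eq:close}
a_1+a_{N+1}+\dots+a_{(k-1)N+1}+\sigma_u>7/4 .
\end{equation}
By Lemma~\ref{lem:balanced}, each link of $u$ has load at least
\[
a_N+a_{2N}+\dots+a_{kN}\;\ge\;a_{N+1}+\dots+a_{(k-1)N+1}+\sigma_u\;>\;7/4-a_1\;\ge\;3/4 .
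\]

\emph{Property P3.} From $1/4<\sigma_u\le1/(k+1)$ we get $k=2$. Each link therefore carries one flow from each of two full layers. By \eqref{eq:close}, $p\ge a_{N+1}>3/4-\sigma_u$. Also $\sigma_u\le y\le a_{N+1}$, and $a_{N+1}\le1/2$ by \eqref{eq:count}.
\end{proof}

We need three claims. The first uses only the total demand at a switch. The other two show what a flow gains at the end where it has priority.

\begin{claim}\label{cl:volume}
Let $T>3/4$. At any time after Phase 1, the number of links with load greater than $T$ is less than $N/T$ at every switch, and less than $N/(4T-3)$ at every closed switch.
\end{claim}

\begin{proof}
Let $b$ be this number; we may assume $b\ge1$. The loads at a switch sum to at most $N$, so $bT<N$. At a closed switch, P2 gives $bT+\frac34(N-b)<N$.
\end{proof}

\begin{claim}\label{cl:blue}
If $f\in\F_2$ is blue and $v$ is its open end, then $b_v(f)\le5N/8$.
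\end{claim}

\begin{proof}
Write $b=b_v(f)$, and suppose that $8b\ge5N+1$. Let $\mu$ be the smallest load of a link of $v$ after Phase 1. Let $E$ be the total load after Phase 1 of the $b$ blocking links, and let $W$ be the total demand of $\F_2$ at $v$. By P1 and the bound on the total demand at $v$,
\begin{equation}\label{eq:EW}
E\le b(\mu+1),\qquad E+W\le N-(N-b)\mu .
\end{equation}

Summing the blocking condition over the blocking links gives $\frac{17}{12}b<E+W$. If $\mu\ge1/3$, then \eqref{eq:EW} yields $\frac{17}{12}b<N-\frac13(N-b)$. This means $b<8N/13<5N/8$, contrary to our assumption. Hence $\mu<1/3$.

Only blue flows are ranked ahead of $f$ at $v$. Demands in $\F_2$ are at most $1/3$ by P2 and P4, so by Lemma~\ref{lem:balanced} the blue flows at $v$ have total demand at most $W/2+1/6$. Thus $\frac{17}{12}b<E+W/2+1/6$. Doubling this, and using \eqref{eq:EW}, $2b>N$ and $\mu<1/3$, we obtain
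\[
\frac{17}{6}\,b\;<\;E+(E+W)+\frac13\;\le\;b+N+(2b-N)\mu+\frac13\;<\;b+N+\frac{2b-N}{3}+\frac13 .
\]
This simplifies to $7b<4N+2$, so $7b\le4N+1$. Together with $8b\ge5N+1$, it gives $35N+7\le56b\le32N+8$, which is false for every $N\ge1$.
\end{proof}

\begin{claim}\label{cl:red}
If $f\in\F_2$ is red and $u$ is its closed end, then $b_u(f)\le N/4$.
\end{claim}

\begin{proof}
Write $\sigma=\sigma_u$. Every flow of $\F_2$ at $u$ has $u$ as its only closed end, so by P4 its demand lies in $(1/4,\sigma]$. In particular $1/4<\sigma\le1/3$, and P3 applies. Put $x=3/4-\sigma$, so that $5/12\le x<1/2$. Give a flow of demand $w$ the following \emph{charge} $q(w)$, which is non-decreasing in $w$:
\[
\begin{array}{c|cccccc}
w & (0,\frac14] & (\frac14,\sigma) & [\sigma,x] & (x,1-x) & [1-x,\frac34) & [\frac34,1]\\[2pt] \hline
q(w) & 0&3&4&6&8&12
\end{array}
\]

\emph{Step 1: every bin has charge at most $12$.} Ignore the flows of charge $0$. At most three flows remain, and a single flow has charge at most $12$.
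\begin{itemize}
\item \emph{Two flows.} If both demands are below $1-x$, the charge is at most $6+6$. Otherwise, the larger demand is below $3/4$ and the smaller is at most $x$, so the charge is at most $8+4$.
\item \emph{Three flows.} If all demands are at most $x$, the charge is at most $4+4+4$. Otherwise, the largest lies in $(x,1/2)$, and each of the other two is below $1-x-1/4=\sigma$. The charge is then $6+3+3$.
\end{itemize}
Consequently, the flows at $u$ have total charge at most $12N$.

\emph{Step 2: distributing the charge among the links.} Let $p_m\ge y_m$ be the two demands placed on link $m$ of $u$ in Phase 1. Let $n_m$ be the number of flows of $\F_2$ that $u$ ranks ahead of $f$ and that were assigned to $M_m$, and let $n=\sum_m n_m$. These $n$ flows are red and differ from $f$, so $u$ has at least $n+1$ red flows. In a balanced partition into two classes, the numbers of red and blue flows at a switch differ by at most one. Hence $u$ has at least $n$ blue flows. Every flow of $\F_2$ has charge at least $3$, and therefore
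\begin{equation}\label{eq:charge}
\sum_{m=1}^N Q_m\le12N,\qquad\text{where } Q_m=q(p_m)+q(y_m)+6n_m .
\end{equation}
By P3, $q(p_m)\ge6$ and $q(y_m)\ge4$, so $Q_m\ge10$ for every $m$.

\emph{Step 3: a blocking link has $Q_m\ge18$.} If link $m$ blocks $f$, then
\[
p_m+y_m+n_m\sigma>\theta_u=1+x .
\]
Recall that $p_m\le1$ and $y_m\le1/2$.
\begin{itemize}
\item If $n_m=0$, then $y_m>x$ and $p_m>1/2+x>3/4$. Hence $Q_m\ge12+6$.
\item If $n_m=1$, then $p_m>1/2+x-\sigma=5/4-2\sigma$. Since $\sigma\le1/3$, this is at least $1/4+\sigma=1-x$. Hence $Q_m\ge8+4+6$.
\item If $n_m\ge2$, then $Q_m\ge10+12$.
\end{itemize}
Now \eqref{eq:charge} gives $10N+8\,b_u(f)\le12N$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:packable}}]
By P1, all loads are at most $7/4$ after Phase 1.

\emph{Phase 2.} The flows of $\F_2$ have demand at most $\sigma_u$ at a closed switch $u$, and at most $1/3$ at an open switch. By R1 and the choice of thresholds, all loads remain at most $7/4$.

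Let $f\in\F_2$ have closed end $u$ and open end $v$. Both thresholds are at least $17/12$, so a blocking link ends Phase 2 with load greater than $17/12$. Claim~\ref{cl:volume} gives $b_u(f)<3N/8$ and $b_v(f)<12N/17$. Combining these bounds with Claims~\ref{cl:blue} and~\ref{cl:red},
\[
b_u(f)+b_v(f)<
\begin{cases}
\frac38N+\frac58N=N & \text{if $f$ is blue},\\[3pt]
\frac14N+\frac{12}{17}N<N & \text{if $f$ is red}.
\end{cases}
\]
By R2, $f$ is routed.

\emph{Phase 3.} Let $f\in\F_3$. By P2 and P4, $f$ has a closed end and $\dem(f)\le1/3$. Since $f\notin\F_2$, one of two cases applies.
\begin{itemize}
\item \emph{Both ends are closed.} By Claim~\ref{cl:volume}, each end has fewer than $3N/8$ links with load above $17/12$. So some path has both loads at most $17/12$, and $17/12+1/3=7/4$.
\item \emph{The demand is at most $1/4$.} By Claim~\ref{cl:volume}, a closed end has fewer than $N/3$ links with load above $3/2$, and the other end has fewer than $2N/3$. So some path has both loads at most $3/2$, and $3/2+1/4=7/4$.
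\end{itemize}
In both cases, all loads are at most $7/4$ after $f$ is routed.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Say that a number $B>0$ \emph{succeeds} if the algorithm, run with all demands divided by $B$, routes every flow with congestion at most $7/4$. The three phases are well defined and take polynomial time on any input, so success can be tested. Let $B^*=\min\{OPT,1\}$. By Theorem~\ref{thm:packable}, every $B\ge B^*$ succeeds.

Let $D$ be the product of the denominators of the demands, so that $B^*$ is a positive multiple of $1/D$. Perform a binary search over the multiples of $1/D$, starting with $B_0=0$ and $B_1=1$. A tested value replaces $B_1$ if it succeeds, and replaces $B_0$ otherwise. Throughout the search, $B_0<B^*$ and $B_1$ succeeds. After $O(1+\log D)$ tests we have $B_1=B_0+1/D\le B^*$. With the original demands, the routing found for $B_1$ has congestion at most $\frac74B_1\le\frac74B^*$.
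\end{proof}

\section{Few Large Flows: Approaching Congestion $3/2$}\label{sec:few}

We now prove Theorem~\ref{thm:few}. Call a flow \emph{large} if its demand exceeds $d$, and \emph{small} otherwise. Let $c=3/2$ in part (a), and $c=3-\sqrt2$ in part (b).

\subsection{Designing the Algorithm}

Let $L$ be the maximum, over all switches, of $\max\{a_1,\ 2a_{N+1},\ \frac1N\sum_i a_i\}$, where $a_1\ge a_2\ge\cdots$ are all the demands at the switch. The remarks on packable sets in \S\ref{sec:setting} give $L\le\min\{OPT,1\}$. Divide the demands and $d$ by $L$. It then suffices to achieve congestion $c+\frac{17}{8}d$ under the assumption $L=1$.
\begin{enumerate}[label=\textbf{(\arabic*)}]
\item Give the large flows a balanced routing.
\item Take a balanced partition of the small flows into $2N$ classes, numbered $1,\dots,2N$. Input switches rank the small flows by increasing class, and output switches by decreasing class. Ties are broken arbitrarily.
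\item Run \textsc{RankedRouting} on the small flows, with threshold $\theta=c+\frac98d$ at every switch.
\end{enumerate}

\subsection{Analyzing the Algorithm}

\begin{lemma}\label{lem:classes}
Let $f$ be a small flow with end $z$. Suppose that the flows ranked ahead of $f$ at $z$ are contained in $k$ of the classes, where $1\le k\le2N$. Then $4\,b_z(f)<N+k$.
\end{lemma}

\begin{proof}
Write $b=b_z(f)$ and $t=k/(2N)\in(0,1]$. Suppose that $b\ge(N+k)/4=N(1+2t)/4$.

\emph{The large flows.} Let $\ell$ be the largest load at $z$ after step 1, and let $\mu=\max\{0,\ell-1\}$. By Lemma~\ref{lem:balanced}, all loads at $z$ after step 1 lie in $[\mu,1+\mu]$. In part (a) there is at most one layer, so $\mu=0$. In part (b) there are at most two, so $\ell\le a_1+a_{N+1}\le3/2$ and $\mu\in[0,1/2]$. Let $E$ be the demand of the large flows on the blocking links, and let $W$ be the total demand of the small flows at $z$. Then
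\[
E\le b(1+\mu),\qquad W\le N-E-(N-b)\mu .
\]

\emph{The small flows.} The totals of any two classes at $z$ differ by at most $d$. So the average total of any $k$ classes exceeds the overall average $W/(2N)$ by at most $(1-t)d$. The flows ahead of $f$ therefore have total demand at most $tW+2Nd\,t(1-t)$.

Summing the blocking condition over the blocking links, we get
\begin{equation}\label{eq:sum}
b\Big(c+\frac98d\Big)<E+tW+2Nd\,t(1-t).
\end{equation}
The polynomial $9(1+2t)-64t(1-t)=64t^2-46t+9$ has no real root and is therefore positive. Thus $\frac98b\ge\frac9{32}N(1+2t)\ge2Nt(1-t)$, and the terms containing $d$ can be dropped from \eqref{eq:sum}. Substituting the bound on $W$ and then the bound on $E$ gives
\begin{equation}\label{eq:mu}
bc<(1-t)(1+\mu)\,b+t\big(N-(N-b)\mu\big).
\end{equation}

For $\mu=0$, inequality \eqref{eq:mu} reads $b(c-1+t)<tN$. This is false for both values of $c$, since
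\[
b(c-1+t)\ge\frac N8(1+2t)^2\ge tN .
\]
This settles part (a).

For $\mu=1/2$ and $c=3-\sqrt2$, inequality \eqref{eq:mu} reads $b(\frac32-\sqrt2+t)<tN/2$. This is also false, since $b\ge N(1+2t)/4$ and
\[
(1+2t)\Big(\frac32-\sqrt2+t\Big)-2t=2\Big(t-\frac{\sqrt2-1}{2}\Big)^2\ge0 .
\]
The right-hand side of \eqref{eq:mu} is affine in $\mu$. For $c=3-\sqrt2$, the inequality therefore fails for every $\mu\in[0,1/2]$, which settles part (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:few}}]
Loads are at most $3/2$ after step 1. By R1, they are at most $\theta+d=c+\frac{17}{8}d$ at the end. Let $f$ be a small flow in class $j$, with input switch $u$ and output switch $v$. Lemma~\ref{lem:classes} applies at $u$ with $k=j$, and at $v$ with $k=2N+1-j$. Since all the quantities are integers,
\[
4\,b_u(f)+4\,b_v(f)\le(N+j-1)+(3N-j)<4N .
\]
By R2, $f$ is routed.
\end{proof}

\section{Related Work}\label{sec:related}

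\textbf{Minimum congestion routing.} The closest work is that of Ferreira et al.~\cite{FASDS}, whose framework we build on. Applying the Melen--Turner construction up to a threshold and then finishing greedily is their approach. The load bound in P2 is the counterpart of their property Q3, and Claim~\ref{cl:volume} is the counting argument behind their greedy phase. Our additions are the permanent closing of switches, the stable-matching phase, and the analysis of priorities in Claims~\ref{cl:blue} and~\ref{cl:red} and Lemma~\ref{lem:classes}. \medskip

\textbf{Stable matchings and edge coloring.} Removing one stable matching per color, with opposite preferences on the two sides, is Galvin's method~\cite{Galvin}. Lemma~\ref{lem:stable} is an instance of the known extension of the Gale--Shapley theorem~\cite{GS} to substitutable choice functions; see Fleiner~\cite{Fleiner}. We proved it to keep the paper self-contained. Stable assignments of unsplittable jobs, in which a capacity may be exceeded by one job, were studied by Dean, Goemans, and Immorlica~\cite{DGI}. The charge in Claim~\ref{cl:red} is, up to scaling, a dual feasible function, a standard tool in bin packing~\cite{FeketeSchepers}. \medskip

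\textbf{Multirate rearrangeability.} In this problem, also called weighted bipartite edge coloring, the congestion must be at most $1$ and the number of middle switches is minimized. Feige and Singh~\cite{FeigeSingh} and Khan and Singh~\cite{KS} also combine edge coloring with greedy insertion. Gajjala and Khan~\cite{GK} recently showed that $(1.62+o(1))N$ middle switches suffice for every packable set of flows, and that $(1+o(1))N$ suffice if no two flows have the same pair of ends. These results add middle switches, whereas our network has exactly $N$.

\section{Discussion and Open Questions}\label{sec:discussion}

Taken over all network sizes, the worst-case minimum congestion lies between $3/2$ and $7/4$. Unless $P=NP$, so does the best approximation factor attainable in polynomial time. We do not close this gap.

The argument for flows of demand $1/4$ in Phase 3 has no slack. It allows almost a third of the links to be too full at a closed switch, and almost two thirds at an open one. The second estimate is approached only if the other links of the open switch are nearly empty. A possible route to a smaller constant is therefore a first phase that spreads its rejections evenly among the open switches.

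Theorem~\ref{thm:few} raises a narrower question. The lower-bound instance of~\cite{FASDS} uses only the demands $1$ and $1/2$, so it satisfies the hypothesis of part (b) with $d=0$. As $d$ tends to $0$, the best constant for that class thus lies between $3/2$ and $3-\sqrt2$. Determining it would be a natural step toward the general problem.

\end{document}
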